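\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\cL}{\mathcal L}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\fm}{\mathfrak m}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\en}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{Exponentially convergent inversion and V-cycle multigrid algorithms for the fractional Feynman-Kac equation with bounded measurable functionals}
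\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fractional Feynman-Kac equation governs the Laplace transform of a functional $A_t=\int_0^tU(X_r)\,dr$ of a subdiffusive process. Solvers such as the multigrid method of [Chen, Deng \& Serra-Capizzano, arXiv:1602.08226] for $U=1$ and the high-order schemes of [Sun, Nie \& Deng, arXiv:2006.15876] march in time at one value of the transform variable. We ask what it costs to compute the distribution function itself, at a given time and threshold. The order $\alpha\in(0,1)$ is fixed, $U$ is any bounded measurable function, and the underlying motion is any symmetric Hunt process. Errors are measured relative to a weighted $L^2$ norm of the data, which is finite for almost every threshold. We prove three results.
(1) The distribution function is analytic in time, and an explicit linear combination of $O(\log^3(1/\varepsilon))$ stationary elliptic solves gives it with $L^2$ error $\varepsilon$. No time stepping is needed.
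(2) This count is optimal in the worst case: there are a process and a function $U$ for which every linear formula of this kind needs at least $c\log^3(1/\varepsilon)$ solves.
(3) For subdiffusion in a square with $N$ grid points, $O(\log^6N)$ standard V-cycles give the distribution function with second-order accuracy in a weighted $L^2$ norm. The work is $O(N\log^6N)$ once the local integrals of the coefficients are given.
For conservative processes with a spectral gap and a square integrable initial density, the same representation yields the sharp Wasserstein rate $t^{-\alpha}$ in the generalized arcsine law for $A_t/t$.
\end{abstract}

\section{Introduction}

Multigrid methods (MGM) solve a discrete elliptic problem with work proportional to the number of unknowns \cite{BPWX,Xu}. Chen, Deng and Serra-Capizzano \cite{CDS} proved uniform convergence of the V-cycle for the matrices which arise at each time step of the two-dimensional backward fractional Feynman-Kac equation
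\begin{equation}\label{ffk}
\frac{\partial}{\partial t}G(x,\rho,t)=\kappa\,{}^s\!D_t^{1-\alpha}\Delta G(x,\rho,t)-\rho U(x)G(x,\rho,t),\qquad G(x,\rho,0)=g(x).
\end{equation}
Here $0<\alpha<1$, $\kappa>0$, and ${}^s\!D_t^{1-\alpha}$ is the fractional substantial derivative. This equation is due to Turgeman, Carmi and Barkai \cite{TCB,CTB}, and a rigorous treatment is given in \cite{CDX}. Its solution is
\[
G(x,\rho,t)=\E_x\big[g(X_t)e^{-\rho A_t}\big],\qquad A_t=\int_0^tU(X_r)\,dr,
\]
where $X$ is the subdiffusive process. Occupation times and time-averaged positions are typical examples of $A_t$.

The purpose of solving \eqref{ffk} is to find the law of $A_t$, that is, the distribution function
\begin{equation}\label{F}
F(x,a,t)=\E_x\big[g(X_t);\ A_t\le at\big].
\end{equation}
The analysis in \cite{CDS} is restricted to $U=1$, for which $A_t=t$, and it leaves the inversion in $\rho$ as a further step. Time stepping schemes for nonconstant $U$ are developed in \cite{DCB,DLQW,SND1,SND2}, and numerical inversions are reported in \cite{DCB}. The error estimates in these papers concern the transform at a fixed $\rho$.

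The difficulty of the inversion can be seen after a Laplace transform in time, which turns \eqref{ffk} into
\begin{equation}\label{dlt}
\big((z+\rho U)^\alpha-\kappa\Delta\big)\widehat G=(z+\rho U)^{\alpha-1}g .
\end{equation}
The law of $A_t$ is in general not smooth, so large imaginary values of $\rho$ matter. For these values the branch points $z=-\rho U(x)$ are spread over a segment whose length is proportional to $|\rho|$. The fast contour methods for parabolic problems \cite{LPS} therefore do not apply uniformly in $\rho$.

In this paper we carry out the two inversions together. We replace $z+\rho U$ by $z(1+\ii\eta(U-a))$, so that the second transform variable turns with the first. Since $\alpha<1$, the elliptic problem then remains coercive when $z$ leaves the right half-plane and $\eta$ leaves the real axis, whatever $U$ is. This gives a formula for $F$ with $O(\log^3(1/\varepsilon))$ independent elliptic solves (Theorem \ref{thm:upper}). A rank argument gives a matching worst-case lower bound for linear formulas (Theorem \ref{thm:lower}). On a square, the five-point scheme and the V-cycle of \cite{CDS} then compute $F(\cdot,a,t)$ at the cost of one Poisson solve, up to logarithmic factors and apart from assembly (Theorem \ref{thm:mgm}). To our knowledge, no polylogarithmic bound on the number of solves was known for general $U$.

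Several of the tools are classical. Scaling one transform variable by the other is the first step of the Cagniard--de Hoop method \cite{dH}. It also underlies the inversion of homogeneous double transforms in \cite{GL}, which is applied to the limit $t\to\infty$ of \eqref{dlt} in \cite{CB,RB}. At finite times the transform is not homogeneous, and the new ingredient is its uniform continuation to a product of sectors. We also use the inversion formula of Gil-Pelaez \cite{GP}, the hyperbolic contours of \cite{LPS}, and Tai's monotone interpolation \cite{Tai}.

Section 2 derives the representation of $F$, and Section 3 bounds the number of elliptic solves from above and from below. The difference scheme in 2D is analyzed in Section 4, and its linear systems are solved by the MGM in Section 5. Section 6 treats occupation times and the long time limit. Section 7 records the limitations of the results.

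\section{A sectorial representation of the distribution function}

Let $Y$ be a Hunt process, possibly killed, which is symmetric with respect to a $\sigma$-finite measure $\fm$. Its semigroup on $L^2=L^2(\fm)$ is $e^{-s\cL}$, with $\cL\ge0$ self-adjoint. Equation \eqref{ffk} corresponds to $\cL=-\kappa\Delta$. Let $S$ be an independent stable subordinator with $\E e^{-zS_s}=e^{-sz^\alpha}$, and put
\[
\tau_t=\inf\{s:S_s>t\},\qquad X_t=Y_{\tau_t}.
\]
Let $g\in L^2$, with $g=0$ at the cemetery state. After an affine change we may assume that $U$ is a Borel function with $0\le U\le1$. We write $\|\cdot\|$ for the $L^2$ norm and $(u,v)=\int uv\,d\fm$ for the \emph{bilinear} pairing. Throughout the paper, $C$ and $c$ are positive constants which depend on $\alpha$ only. We fix
\[
\gamma=\frac{1+\alpha}{4},\qquad \delta=\frac{(1-\alpha)\pi}{4},\qquad \beta=\frac\pi2+\delta,\qquad c_\alpha=\cos(\alpha\beta).
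\]
Then $\alpha/2<\gamma<1/2$. Also $\alpha\beta=\alpha(3-\alpha)\pi/4<\pi/2$, so $c_\alpha>0$.

For a threshold $a\in[0,1]$ define
\[
V=U-a,\qquad \|g\|_a=\big\||V|^{-\gamma}g\big\|,
\]
with the convention $\infty\cdot0=0$. By Fubini's theorem,
\begin{equation}\label{avg}
\int_0^1\big\||U-a|^{-\theta}g\big\|^2da\le\frac{2}{1-2\theta}\|g\|^2\qquad\text{for }0\le\theta<\tfrac12 .
\end{equation}
Thus $\|g\|_a<\infty$ for almost every $a$, for every $U$.

To treat densities we also admit some complex thresholds. If
\begin{equation}\label{gap}
a_0\in[0,1]\qquad\text{and}\qquad |U-a_0|\ge r>0,
\end{equation}
then every $a\in\mathbb C$ with $|a-a_0|<r\sin(\delta/2)$ is admitted. In all cases $|V|\le2$, and each nonzero value of $V$ makes an angle of at most $\delta/2$ with the real axis.

\subsection{Resolvent estimates}

We start from a rigorous form of \eqref{dlt}. It is essentially known \cite{CTB,CDX}.

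\begin{lemma}\label{lem:fk}
Let $p$ be a bounded complex Borel function whose real part is a positive constant. Then, for almost every $x$,
\[
\int_0^\infty\E_x\Big[g(X_t)\exp\Big(-\int_0^tp(X_r)\,dr\Big)\Big]dt=\big((\cL+p^\alpha)^{-1}p^{\alpha-1}g\big)(x).
\]
\end{lemma}
\begin{proof}
A proof is included in the Appendix.
\end{proof}

Let
\[
\Sigma=\{z\ne0:|\arg z|<\beta\},\qquad
\Lambda=\{|\eta|<\tfrac14\}\cup\{\pm\eta:\ \eta\neq0,\ |\arg\eta|<\tfrac\delta2\}.
\]
For $(z,\eta)\in\Sigma\times\Lambda$ we consider the elliptic problem
\begin{equation}\label{ell}
(\cL+q)u=f,\qquad w=1+\ii\eta V,\quad q=z^\alpha w^\alpha,\quad f=z^{\alpha-1}w^{\alpha-1}g,
\end{equation}
where each power takes its principal value. We use the notation
\[
b(u,v)=(\cL^{1/2}u,\cL^{1/2}v)+(qu,v),\qquad
\en{v}^2=\|\cL^{1/2}v\|^2+\big\||q|^{1/2}v\big\|^2,\qquad [\mu]=\big\||q|^{-1/2}\mu\big\|.
\]
By the Cauchy--Schwarz inequality, $|b(u,v)|\le\en u\,\en v$ and $|(\mu,v)|\le[\mu]\,\en v$.

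For $\sigma\in\{0,\alpha\}$, let $\cH_\sigma(M)$ be the set of holomorphic functions $R:\Sigma\times\Lambda\to L^2$ with
\[
\|R(z,\eta)\|\le M|z|^{\sigma-1}(1+|\eta|)^{-\gamma_0},\qquad \gamma_0:=\gamma-\frac\alpha2=\frac{1-\alpha}{4}.
\]

\begin{lemma}\label{lem:sector}
Let $\|g\|_a<\infty$ and $(z,\eta)\in\Sigma\times\Lambda$. Then
\begin{gather}
|\arg w|\le\beta,\qquad \max\Big\{\frac12,\ \frac{(1+|\eta|)|V|}{6}\Big\}\le|w|\le2(1+|\eta|),\label{w}\\
\Re\big(e^{-\ii\alpha\arg z}b(v,\bar v)\big)\ge c_\alpha\en v^2\qquad\forall v\in D(\cL^{1/2}).\label{coer}
\end{gather}
Problem \eqref{ell} has a unique solution $u=u(z,\eta)$. It satisfies
\begin{equation}\label{f}
c_\alpha\en u\le[f]\le C|z|^{\alpha/2-1}(1+|\eta|)^{-\gamma}\|g\|_a,
\end{equation}
and $u\in\cH_0(C\|g\|_a)$.
\end{lemma}
\begin{proof}
If $|\eta|<1/4$, then $|w-1|<1/2$. Otherwise $\ii\eta V=ye^{\ii\theta}$ with $y\ge0$ and $|\theta|\le\beta$. In that case $|\arg w|\le\beta$ and
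\[
|w|^2\ge1+y^2-2y\sin\delta\ge\cos^2\delta\,\max\{1,y^2\}.
\]
In both cases $|w|\ge\frac12\max\{1,|\eta V|\}$. Since $|V|\le2$, this gives \eqref{w}.

Next,
\[
e^{-\ii\alpha\arg z}b(v,\bar v)=e^{-\ii\alpha\arg z}\|\cL^{1/2}v\|^2+\int e^{\ii\alpha\arg w}|q||v|^2d\fm .
\]
All the phases lie in $[-\alpha\beta,\alpha\beta]$, which proves \eqref{coer}. The Lax--Milgram lemma gives a unique solution and the first inequality in \eqref{f}. We have $u\in D(\cL)$ because $q$ is bounded. The second inequality follows from
\[
[f]=|z|^{\alpha/2-1}\big\||w|^{\alpha/2-1}g\big\|,
\]
together with \eqref{w} and $\gamma<1-\alpha/2$.

Finally, $q\in L^\infty$ and $f\in L^2$ depend holomorphically on $(z,\eta)$, and hence so does $u$. The required bound follows from $\|u\|\le C|z|^{-\alpha/2}\en u$.
\end{proof}

\subsection{The inversion formula}

For $R\in\cH_\sigma(M)$ define
\begin{equation}\label{I}
\cJ R(z)=\frac12R(z,0)+\frac1{2\pi\ii}\int_{-\infty}^\infty\big(R(z,e^s)-R(z,-e^s)\big)ds,
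\qquad
\cI_tR=\frac1{2\pi\ii}\int_{\mathcal C}e^{zt}\cJ R(z)\,dz .
\end{equation}
Here $\mathcal C$ is the boundary of $\{|z|\ge1/|t|,\ |\arg z|\le\pi/2+\delta/2\}$, oriented upwards.

\begin{lemma}\label{lem:I}
Let $R\in\cH_\sigma(M)$. Then
\begin{equation}\label{odd}
\|R(z,e^s)-R(z,-e^s)\|\le CM|z|^{\sigma-1}e^{-\gamma_0|\Re s|}\qquad\text{for }z\in\Sigma,\ |\Im s|<\delta/2 .
\end{equation}
The function $t\mapsto\cI_tR$ is holomorphic for $|\arg t|<\delta/4$, where it satisfies $\|\cI_tR\|\le CM|t|^{-\sigma}$. If $\sigma=0$, its Laplace transform is $\cJ R$.
\end{lemma}
\begin{proof}
For $|e^s|\ge1/4$, \eqref{odd} follows from the definition of $\cH_\sigma(M)$. For $|e^s|<1/4$, apply the Schwarz lemma to $\eta\mapsto R(z,\eta)-R(z,-\eta)$. Hence $\cJ R$ is holomorphic in $\Sigma$ and $\|\cJ R(z)\|\le CM|z|^{\sigma-1}$.

We have $\Re(zt)\le-|zt|\sin(\delta/4)$ on the two rays of $\mathcal C$, and $|zt|=1$ on the arc. This gives the bound. Holomorphy follows because the radius of the arc can be changed without changing the integral. The last assertion is the inversion theorem for functions which are holomorphic and $O(1/|z|)$ in a sector wider than a half-plane \cite[Theorem 2.6.1]{ABHN}.
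\end{proof}

\begin{theorem}\label{thm:rep}
Let $a\in[0,1]$ and $\|g\|_a<\infty$, and let $u$ solve \eqref{ell}. Then
\begin{equation}\label{rep}
F(\cdot,a,t)=\cI_tu\qquad\text{for every }t>0 .
\end{equation}
In particular $F$ is analytic in time, and $\|\partial_t^jF(\cdot,a,t)\|\le C^{j+1}j!\,t^{-j}\|g\|_a$ for $j\ge0$. Under \eqref{gap}, $F$ also extends holomorphically in $a$ to the disc $|a-a_0|<r\sin(\delta/2)$.
\end{theorem}
\begin{proof}
Choose a version of $g$ which vanishes on $\{V=0\}$. Let $\mu\in L^2$, and write $\E_\mu=\int\mu(x)\E_x\,d\fm$ and $Z_t=A_t-at$. Conditioning on $S$ gives $\E_{|\mu|}|g(X_t)|\le\|\mu\|\|g\|$.

For $z>0$ and real $\eta$, Lemma \ref{lem:fk} with $p=zw$ reads
\[
(\mu,u(z,\eta))=\int_0^\infty e^{-zt}\,\E_\mu\big[g(X_t)e^{-\ii\eta zZ_t}\big]dt .
\]
The integrals $\int_{1/T}^T\sin(\eta y)\,d\eta/\eta$ are bounded uniformly in $T$ and $y$, and they tend to $\frac\pi2\sgn y$ as $T\to\infty$. By dominated convergence,
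\[
(\mu,\cJ u(z))=\int_0^\infty e^{-zt}\Phi(t)\,dt,\qquad \Phi(t)=\E_\mu\Big[g(X_t)\frac{1-\sgn Z_t}{2}\Big].
\]
Lemma \ref{lem:I} and the uniqueness of Laplace transforms give $\Phi(t)=(\mu,\cI_tu)$ for almost every $t$.

Now fix any $t>0$. The intervals $(S_{s-},S_s)$ cover almost all of $(0,\infty)$. By scaling, the probability that they cover $t$ does not depend on $t$, so it equals one. Hence $\mathbb P(\tau_{t'}\ne\tau_t)\to0$ as $t'\to t$. Conditioning on $S$ again shows that this event contributes at most $\|\mu\|\|g\|\,\mathbb P(\tau_{t'}\ne\tau_t)$ to $\Phi(t')$. On its complement $X_{t'}=X_t$, and $Z_{t'}=Z_t+(t'-t)V(X_t)$ whenever $g(X_t)\ne0$. The one-sided limits of $\Phi$ therefore exist, and
\[
\Phi(t\pm)=\Phi(t)\mp\tfrac12\E_\mu\big[g(X_t)\sgn V(X_t);\ Z_t=0\big].
\]
Both limits equal $(\mu,\cI_tu)$, since that function is continuous. So $\Phi(t)=(\mu,\cI_tu)$ and the last expectation is zero.

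Apply the latter conclusion to $|g|\sgn V$ and $|\mu|$ in place of $g$ and $\mu$. It gives $\E_{|\mu|}[|g(X_t)|;Z_t=0]=0$. Thus $\Phi(t)=(\mu,F(\cdot,a,t))$, which proves \eqref{rep}.

The derivative bounds are Cauchy's estimates. Under \eqref{gap}, $u$ is holomorphic in $a$ and $\|g\|_a\le(r/2)^{-\gamma}\|g\|$ on the disc. Hence $\cI_tu$ is holomorphic there.
\end{proof}

\section{The number of elliptic solves}

\subsection{An exponentially convergent formula}

We use the following estimate for the trapezoidal rule. It extends to $L^2$-valued functions by duality.

\begin{lemma}[{\cite[Theorem 5.1]{TW}}]\label{lem:trap}
Let $\psi$ be holomorphic in the strip $|\Im s|<d$ and tend to zero uniformly there as $|s|\to\infty$. If $\int_{\mathbb R}|\psi(s+\ii y)|ds\le B$ for $|y|<d$, then
\[
\Big|k\sum_{j\in\mathbb Z}\psi(jk)-\int_{\mathbb R}\psi(s)\,ds\Big|\le\frac{2B}{e^{2\pi d/k}-1}\qquad\forall k>0 .
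\]
\end{lemma}

For $t>0$ and an integer $n\ge1$ put
\[
s_0=\operatorname{arccosh}\frac{2}{\sin(\delta/2)},\qquad \lambda_n=\frac{\pi\delta n}{4s_0},\qquad
z(s)=\frac{\lambda_n}{t}\Big(1+\sin\big(\ii s-\tfrac\delta2\big)\Big).
\]
The discrete counterparts of \eqref{I} are
\begin{equation}\label{Q}
\begin{split}
\cJ_nR(z)&=\frac12R(z,0)+\frac1{2\pi\ii n}\sum_{|j|\le n^2}\big(R(z,e^{j/n})-R(z,-e^{j/n})\big),\\
\cQ_nR&=\frac{s_0}{2\pi\ii n}\sum_{|l|\le n}\Big[e^{z(s)t}z'(s)\,\cJ_nR(z(s))\Big]_{s=ls_0/n}=:\sum_\nu\omega_\nu R(z_\nu,\eta_\nu).
\end{split}
\end{equation}
There are $(2n+1)(4n^2+3)$ nodes. The nodes and weights depend only on $\alpha$, $n$ and $t$.

\begin{lemma}\label{lem:Q}
If $R\in\cH_0(M)$, then $\|\cI_tR-\cQ_nR\|\le CMe^{-cn}$. Moreover $\sum_\nu|\omega_\nu|/|z_\nu|\le e^{Cn}$.
\end{lemma}
\begin{proof}
By \eqref{odd} and Lemma \ref{lem:trap} with $d=\delta/4$ and $k=1/n$,
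\[
\|\cJ R(z)-\cJ_nR(z)\|\le CM|z|^{-1}\big(e^{-\pi\delta n/2}+e^{-\gamma_0n}\big)\qquad\forall z\in\Sigma .
\]
The second term accounts for the indices $|j|>n^2$. Replacing $\cJ$ by $\cJ_n$ in \eqref{I} thus changes $\cI_tR$ by at most $CMe^{-cn}$. The function $\cJ_nR$ is holomorphic in $\Sigma$ and bounded by $CM/|z|$.

Let $s$ be real, $|y|\le\delta/4$ and $\theta=\delta/2+y$. Then
\[
z(s+\ii y)=\frac{\lambda_n}{t}\big(1-\sin\theta\cosh s+\ii\cos\theta\sinh s\big),\qquad
\Big|\frac{z'}{z}(s+\ii y)\Big|^2=\frac{\cosh s+\sin\theta}{\cosh s-\sin\theta}\le C .
\]
These hyperbolas lie in $|\arg z|<\pi/2+\theta$, and hence in $\Sigma$. We deform $\mathcal C$ into the one with $y=0$. The integrand $\psi(s)=e^{z(s)t}z'(s)\cJ_nR(z(s))$ satisfies
\[
\|\psi(s+\ii y)\|\le CM\exp\big(\lambda_n(1-\sin\theta\cosh s)\big).
\]
Apply Lemma \ref{lem:trap} with $d=\delta/4$, $k=s_0/n$ and $B=CMe^{\lambda_n}$. Since $2\pi d/k=2\lambda_n$, the error is at most $CMe^{-\lambda_n}$. By the choice of $s_0$, the terms with $|l|>n$ contribute at most
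\[
CM\int_{s_0}^\infty\exp\big(\lambda_n(1-\sin(\delta/2)\cosh s)\big)ds\le CMe^{-\lambda_n}.
\]
Finally, the bounds on $|z'/z|$ and $|e^{zt}|$ give $\sum_\nu|\omega_\nu|/|z_\nu|\le Cne^{\lambda_n}$.
\end{proof}

Lemmas \ref{lem:sector} and \ref{lem:Q}, Theorem \ref{thm:rep} and \eqref{avg} give the upper bound.

\begin{theorem}\label{thm:upper}
Let $Y$ be any symmetric Hunt process, let $0\le U\le1$ be Borel, and let $t>0$. For every $a\in[0,1]$ with $\|g\|_a<\infty$,
\[
\|F(\cdot,a,t)-\cQ_nu\|\le Ce^{-cn}\|g\|_a .
\]
Thus the error $\varepsilon\|g\|_a$, $0<\varepsilon\le1/2$, is reached with at most $C\log^3(1/\varepsilon)$ solves of \eqref{ell}. For every $g\in L^2$,
\[
\Big(\int_0^1\|F(\cdot,a,t)-\cQ_nu\|^2da\Big)^{1/2}\le Ce^{-cn}\|g\| .
\]
\end{theorem}

\subsection{A matching lower bound}

Take $a=1/2$ and $t=1$. By a \emph{$J$-point formula} we mean an expression
\begin{equation}\label{Jpt}
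\cQ g=\sum_{j=1}^J\omega_j\big(\cL+p_j(V)^\alpha\big)^{-1}p_j(V)^{\alpha-1}g,\qquad p_j(v)=z_j+\rho_jv,
\end{equation}
with arbitrary $\omega_j,z_j,\rho_j\in\mathbb C$. We require that $p_j\ne0$ on $[-\frac12,\frac12]$, and that its powers be defined by a continuous argument with $|\arg p_j|<\pi/\alpha$. This keeps $p_j^\alpha$ off the negative real axis, where the resolvent can fail to exist. Formula \eqref{Q} is of this type, because $2\beta<\pi/\alpha$.

Consider the following test problem. The state space is $(0,\infty)\times[-\frac12,\frac12]$ with Lebesgue measure. The process $Y$ stays at $(\lambda,v)$ until it is killed at rate $\lambda$, and $U(\lambda,v)=v+\frac12$. Then $\cL$ is multiplication by $\lambda$, and
\[
F=E_\alpha(-\lambda)\one_{\{v\le0\}}\,g .
\]
Here $E_\alpha(-\lambda t^\alpha)=\E e^{-\lambda\tau_t}$ is the Mittag-Leffler function. Its Laplace transform in $t$ is $r_\lambda(p)=p^{\alpha-1}/(p^\alpha+\lambda)$. By continuity, the estimate $\|F-\cQ g\|\le\varepsilon\|g\|_a$ holds for all $g$ if and only if
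\begin{equation}\label{scalar}
\Big|\sum_{j=1}^J\omega_jr_\lambda(p_j(v))-E_\alpha(-\lambda)\one_{\{v<0\}}\Big|\le\varepsilon|v|^{-\gamma}\qquad\forall\lambda>0,\ 0<|v|\le\tfrac12 .
\end{equation}

We first extend \eqref{scalar} from Mittag-Leffler functions to functions which are band-limited in $\log t$. Below, $t$ and $p$ lie on the Riemann surface of the logarithm. The transform $\widehat\Psi(p)=\int e^{-pt}\Psi(t)\,dt$ is taken along any ray from $0$ with $|\arg p+\arg t|<\pi/2$.

\begin{lemma}\label{lem:band}
Assume \eqref{scalar}. Let $\Psi(t)=\int t^{\ii\xi}\psi(\xi)\,d\xi$, where $\psi\in H^1(\mathbb R)$ is supported in $[-\Xi,\Xi]$ and $\Xi\ge1$. Then
\[
\Big|\sum_{j=1}^J\omega_j\widehat\Psi(p_j(v))-\Psi(1)\one_{\{v<0\}}\Big|\le\varepsilon e^{C\Xi}\|\psi\|_{H^1}|v|^{-\gamma}\qquad\text{for }0<|v|\le\tfrac12 .
\]
\end{lemma}
\begin{proof}
We have $p\widehat\Psi(p)=\int\Gamma(1+\ii\xi)p^{-\ii\xi}\psi(\xi)\,d\xi$. Define
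\[
H(s)=\int\Gamma(1+\ii\xi)\,\frac{\sinh(\pi\xi/\alpha)}{\pi\xi/\alpha}\,e^{-\ii\xi s}\psi(\xi)\,d\xi .
\]
Then $H(\pm\infty)=0$. The function $\Gamma(1+\ii\xi)$ and its derivative are bounded on $\mathbb R$, so Plancherel's theorem gives
\[
\|H'\|_{L^1}\le C\|(1+|s|)H'\|_{L^2}\le e^{C\Xi}\|\psi\|_{H^1}.
\]
The logistic function $\Theta(y)=(1+e^{-\alpha y})^{-1}$ satisfies $\int\Theta'(y)e^{\ii\xi y}dy=(\pi\xi/\alpha)/\sinh(\pi\xi/\alpha)$. Hence, for $p=e^y>0$,
\[
p\widehat\Psi(p)=\int\Theta'(y-s)H(s)\,ds=\int\Theta(y-s)H'(s)\,ds=p\int r_{e^{\alpha s}}(p)H'(s)\,ds .
\]
This identity extends analytically to $|\arg p|<\pi/\alpha$. By the uniqueness of Laplace transforms it also gives $\Psi(1)=\int E_\alpha(-e^{\alpha s})H'(s)\,ds$. Now integrate the error in \eqref{scalar}, with $\lambda=e^{\alpha s}$, against $H'(s)\,ds$.
\end{proof}

The Laplace transform of a convolution is a product. Applied to a table of convolutions in the $(t,A)$-plane, each node of \eqref{Jpt} therefore produces a matrix of rank at most one. We construct a table of order $n^3$ whose exact values form a diagonally dominant matrix.

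\begin{theorem}\label{thm:lower}
Let $0<\varepsilon<1$. If a $J$-point formula satisfies $\|F-\cQ g\|\le\varepsilon\|g\|_a$ for all $g$ in the test problem, then
\[
J\ge\big\lfloor c\log(1/\varepsilon)\big\rfloor^3 .
\]
\end{theorem}
\begin{proof}
Let $n\ge1$, and let $D\ge1$ be an absolute constant to be fixed below. Put $\zeta(s)=(\sin s/s)^4$. For $1\le i\le n$ and $1\le l\le n^2+1$ define
\begin{gather*}
t_i=\frac14+\frac{i}{2n},\qquad x_{il}=\frac{e^{-l/n}}{8t_i},\qquad y_{il}=\frac{e^{-(l+1/2)/n}}{8(1-t_i)},\\
P_i(t)=t^{-1/2}\zeta\Big(Dn\log\frac{t}{t_i}\Big),\qquad P_i^*(t)=t^{-1/2}\zeta\Big(Dn\log\frac{t}{1-t_i}\Big).
\end{gather*}
All the $x_{il}$ and $y_{il}$ lie in $[e^{-n-2}/8,\,1/2]$.

\emph{Step 1: products.} Let $x,y$ lie in this interval. The segment $p_j([-\frac12,\frac12])$ misses the origin, so its argument varies by less than $\pi$. One ray of integration therefore serves for all its points. In the double integral we substitute $(\theta t,(1-\theta)t)$ for the two variables. Since $p_j$ is affine, we obtain
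\[
\widehat{P_i}(p_j(x))\,\widehat{P^*_{i'}}(p_j(-y))=\int_0^1\widehat{\Psi_\theta}\big(p_j(\theta x-(1-\theta)y)\big)d\theta,
\qquad \Psi_\theta(t)=tP_i(\theta t)P_{i'}^*((1-\theta)t).
\]
The function $s\mapsto\Psi_\theta(e^s)$ is $(\theta(1-\theta))^{-1/2}$ times a product of two translates of $\zeta(Dns)$. Its spectrum lies in $[-8Dn,8Dn]$. One of $\theta$ and $1-\theta$ is at least $1/2$, so one of the translates is centered in $|s|\le\log4$. By Plancherel's theorem, the corresponding $\psi_\theta$ satisfies $\|\psi_\theta\|_{H^1}\le C(\theta(1-\theta))^{-1/2}$.

Since $\gamma<1/2$, H\"older's inequality gives
\[
\int_0^1(\theta(1-\theta))^{-1/2}|\theta x-(1-\theta)y|^{-\gamma}d\theta\le C(x+y)^{-\gamma}\le Ce^{n}.
\]
Put $W_{ii'}(\theta)=P_i(\theta)P_{i'}^*(1-\theta)\ge0$. Lemma \ref{lem:band} now yields
\begin{equation}\label{prod}
\Big|\sum_{j=1}^J\omega_j\widehat{P_i}(p_j(x))\widehat{P_{i'}^*}(p_j(-y))-\int_0^1W_{ii'}(\theta)\one_{\{\theta x<(1-\theta)y\}}d\theta\Big|\le\varepsilon e^{CDn}.
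\end{equation}

\emph{Step 2: two matrices.} For $1\le i,i'\le n$ and $1\le l,l'\le n^2$ let
\begin{align*}
\widetilde T_{il,i'l'}&=\sum_{j=1}^J\omega_j\Big(\widehat{P_i}(p_j(x_{i,l+1}))-\widehat{P_i}(p_j(x_{il}))\Big)\widehat{P_{i'}^*}(p_j(-y_{i'l'})),\\
T_{il,i'l'}&=\int_0^1W_{ii'}(\theta)\,\one_{\{\theta x_{i,l+1}<(1-\theta)y_{i'l'}\le\theta x_{il}\}}\,d\theta .
\end{align*}
Both matrices have order $n^3$, and $\operatorname{rank}\widetilde T\le J$. By \eqref{prod}, their entries differ by at most $2\varepsilon e^{CDn}$.

\emph{Step 3: diagonal dominance.} Let $I_i=\{\theta:|\theta-t_i|\le1/(40n)\}$. On $I_i$, both $|\log(\theta/t_i)|$ and $|\log((1-\theta)/(1-t_i))|$ are at most $5|\theta-t_i|$. The indicator in the diagonal entry $T_{il,il}$ equals one when
\[
\Big|\log\frac{\theta}{t_i}-\log\frac{1-\theta}{1-t_i}\Big|<\frac1{2n},
\]
and hence on all of $I_i$. Moreover $W_{ii}\ge1/2$ for $|\theta-t_i|\le1/(40Dn)$. Therefore
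\[
T_{il,il}\ge\int_{I_i}W_{ii}\,d\theta\ge\frac1{40Dn}.
\]

For fixed $i,l,i'$ and $\theta$, the indicator in $T_{il,i'l'}$ is nonzero for at most one $l'$. Indeed, the $y_{i'l'}$ form a geometric progression with ratio $x_{i,l+1}/x_{il}$. The off-diagonal entries of row $(i,l)$ thus have sum at most
\begin{equation}\label{off}
\int_{(0,1)\setminus I_i}W_{ii}\,d\theta+\sum_{i'\ne i}\int_0^1W_{ii'}\,d\theta .
\end{equation}
Put $\zeta_i(\theta)=\min\{1,(Dn|\theta-t_i|)^{-4}\}$. Since $|\log(s/s')|\ge|s-s'|$ on $(0,1]$, we have
\[
W_{ii'}(\theta)\le\frac{\zeta_i(\theta)\zeta_{i'}(\theta)}{\sqrt{\theta(1-\theta)}},
\qquad\text{and also}\qquad
\int_0^1\frac{\zeta_i(\theta)\,d\theta}{\sqrt{\theta(1-\theta)}}\le\frac{C}{Dn}.
\]
Outside $I_i$ we have $\zeta_i\le(40/D)^4$. For $i'\ne i$, at each $\theta$ one of $\zeta_i,\zeta_{i'}$ is at most $(4/(D|i-i'|))^4$. So \eqref{off} is at most $CD^{-4}/(Dn)$, with an absolute constant $C$. We fix $D$ so that this is at most $1/(80Dn)$.

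It follows that $\widetilde T$ is strictly diagonally dominant whenever $2n^3\varepsilon e^{CDn}<1/(80Dn)$. This holds for all $1\le n\le c\log(1/\varepsilon)$ if $c$ is small enough. For such $n$ we conclude that $J\ge\operatorname{rank}\widetilde T=n^3$.
\end{proof}

\begin{remark}
In Theorem \ref{thm:lower} the nodes may be chosen with full knowledge of $\cL$ and $U$, and the weights may be arbitrarily large. The bound also holds for \eqref{ffk} on the unit square with absorbing boundary, if one formula is to serve for all $\kappa$ and $U$. Indeed, the choice $U\equiv v+\frac12$, $g=\sin\pi x_1\sin\pi x_2$ gives \eqref{scalar} with $\lambda=2\pi^2\kappa$.
\end{remark}

\section{The finite difference scheme for 2D}

\subsection{A Galerkin estimate}

We begin in the general setting of Section 2, since the next lemma is used again in Section 6. Let $\mathcal S\subset D(\cL^{1/2})$ be the complex span of finitely many real functions. Assume that, for some $\ell>0$,
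\begin{equation}\label{approx}
\min_{\chi\in\mathcal S}\Big(\|v-\chi\|+\ell\|\cL^{1/2}(v-\chi)\|\Big)\le\ell^2\|\cL v\|\qquad\forall v\in D(\cL).
\end{equation}
Let $u_{\mathcal S}\in\mathcal S$ be defined by $b(u_{\mathcal S},\chi)=(f,\chi)$ for all $\chi\in\mathcal S$.

\begin{lemma}\label{lem:gal}
If \eqref{approx} holds and $\|g\|_a<\infty$, then $|V|^{\alpha/2}(u-u_{\mathcal S})\in\cH_\alpha(C\ell^2\|g\|_a)$.
\end{lemma}
\begin{proof}
By \eqref{coer}, $u_{\mathcal S}$ exists, is holomorphic in $(z,\eta)$, and satisfies $c_\alpha\en{u_{\mathcal S}}\le[f]$. Put $q_*=\|q\|_{L^\infty}$. We claim that
\begin{equation}\label{dual}
|(u-u_{\mathcal S},\mu)|\le C\ell^2q_*[f][\mu]\qquad\forall\mu\in L^2 .
\end{equation}
If $\ell^2q_*>1$, this follows from the stability bounds for $u$ and $u_{\mathcal S}$.

Let $\ell^2q_*\le1$, and let $y$ solve $(\cL+q)y=\mu$. Then
\[
\|\cL y\|=\|\mu-qy\|\le q_*^{1/2}\big([\mu]+\en y\big)\le Cq_*^{1/2}[\mu].
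\]
In this case $\en v\le\|\cL^{1/2}v\|+\ell^{-1}\|v\|$. So \eqref{approx} provides $\chi\in\mathcal S$ with $\en{y-\chi}\le C\ell q_*^{1/2}[\mu]$. The same argument for $u$, combined with C\'ea's lemma, gives $\en{u-u_{\mathcal S}}\le C\ell q_*^{1/2}[f]$. Now \eqref{dual} follows from
\[
(u-u_{\mathcal S},\mu)=b(u-u_{\mathcal S},y-\chi).
\]

Take $\mu=|V|^{\alpha/2}\mu'$ with $\|\mu'\|=1$. By \eqref{w},
\[
q_*\le C|z|^\alpha(1+|\eta|)^\alpha,\qquad[\mu]\le C|z|^{-\alpha/2}(1+|\eta|)^{-\alpha/2}.
\]
With \eqref{f}, the right-hand side of \eqref{dual} is at most $C\ell^2|z|^{\alpha-1}(1+|\eta|)^{\alpha/2-\gamma}\|g\|_a$. This is the required bound.
\end{proof}

\subsection{Derivation of the five-point scheme}

In this subsection and in Section 5, $\Omega=(0,1)^2$ and $\cL=-\kappa\Delta$ with zero boundary values. Let $h=2^{-K}$ with $K\ge2$, and let $N=(2^K-1)^2$. Cut each grid square along the same diagonal. Let $\varphi_1,\dots,\varphi_N$ be the piecewise linear hat functions, $\mathcal S$ their span, and $I_h$ the nodal interpolation. The stiffness matrix is
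\[
\mathbf L=I\otimes L+L\otimes I,\qquad L={\rm tridiag}(-1,2,-1).
\]
Since $U$ is only measurable, we use local integrals in place of point values:
\begin{equation}\label{moments}
m_j=\int_\Omega w^\alpha\varphi_j\,dx,\qquad g_j=\int_\Omega w^{\alpha-1}g\varphi_j\,dx .
\end{equation}
The five-point scheme for \eqref{ell} is
\begin{equation}\label{scheme}
\big(\kappa\mathbf L+z^\alpha\diag(m_j)\big)\mathbf u=z^{\alpha-1}(g_j)_{j=1}^N,\qquad u_h=\sum_j\mathbf u_j\varphi_j .
\end{equation}
Equivalently, $b_h(u_h,\chi)=(f,\chi)$ for all $\chi\in\mathcal S$. The discrete form and its norm are
\[
b_h(u,v)=\kappa(\nabla u,\nabla v)+\int_\Omega q\,I_h(uv)\,dx,\qquad
\en v_h^2=\kappa\|\nabla v\|^2+\int_\Omega|q|\,I_h(|v|^2)\,dx .
\]

\begin{lemma}\label{lem:fd}
Let $\|g\|_a<\infty$. The scheme \eqref{scheme} is uniquely solvable, with $c_\alpha\en{u_h}_h\le[f]$. Moreover
\[
u_h\in\cH_0(C\|g\|_a),\qquad|V|^{\alpha/2}(u-u_h)\in\cH_\alpha\big(C\kappa^{-1}h^2\|g\|_a\big).
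\]
\end{lemma}
\begin{proof}
By convexity, $I_h(|v|^2)\ge|v|^2$ for $v\in\mathcal S$, so $\en v_h\ge\en v$. The proof of \eqref{coer} applies to $b_h$ and $\en\cdot_h$. As in Lemma \ref{lem:sector}, this gives solvability, stability and $u_h\in\cH_0(C\|g\|_a)$.

By $H^2$ regularity on the square and the usual interpolation estimate, \eqref{approx} holds with $\ell=Ch/\sqrt\kappa$. Let $y_h\in\mathcal S$ satisfy $b_h(y_h,\chi)=(\mu,\chi)$ for all $\chi\in\mathcal S$. Then
\[
(u_{\mathcal S}-u_h,\mu)=b_h(u_{\mathcal S},y_h)-b(u_{\mathcal S},y_h)=\int_\Omega q\big(I_h(u_{\mathcal S}y_h)-u_{\mathcal S}y_h\big)dx .
\]
Both factors $u_{\mathcal S}$ and $y_h$ are affine on each triangle, so the integrand is bounded by $Cq_*h^2|\nabla u_{\mathcal S}||\nabla y_h|$. The integral is therefore at most $C\kappa^{-1}h^2q_*[f][\mu]$. Thus \eqref{dual} holds with $u_h$ in place of $u_{\mathcal S}$, and we conclude as in Lemma \ref{lem:gal}.
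\end{proof}

\begin{theorem}\label{thm:fd}
Let $0\le U\le1$ be Borel and let $t>0$. Put $F_{h,n}=\cQ_nu_h$ and $\epsilon=h^2/(\kappa t^\alpha)+e^{-cn}$. For every $a\in[0,1]$ with $\|g\|_a<\infty$,
\begin{equation}\label{err1}
\big\||U-a|^{\alpha/2}(F-F_{h,n})\big\|\le C\epsilon\|g\|_a .
\end{equation}
For all $g,\mu\in L^2(\Omega)$,
\begin{equation}\label{err2}
\int_0^1|(F-F_{h,n},\mu)|\,da\le C\epsilon\|g\|\|\mu\| .
\end{equation}
Under \eqref{gap}, $\|\partial_a(F-F_{h,n})\|\le Cr^{-2}\epsilon\|g\|$ at $a=a_0$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rep},
\[
F-F_{h,n}=\cI_t(u-u_h)+(\cI_t-\cQ_n)u_h .
\]
Lemmas \ref{lem:I}, \ref{lem:Q} and \ref{lem:fd} give \eqref{err1}. Hence $|(F-F_{h,n},\mu)|\le C\epsilon\|g\|_a\||V|^{-\alpha/2}\mu\|$. The Cauchy--Schwarz inequality in $a$ and \eqref{avg} then give \eqref{err2}.

Under \eqref{gap}, the proof of \eqref{err1} is valid on the complex disc $|a-a_0|<r\sin(\delta/2)$, where $|V|\ge r/2$. Cauchy's estimate gives the last assertion, since $\gamma+\alpha/2<1$ and $r\le1$.
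\end{proof}

\section{Applications of MGM}

The diagonal term in \eqref{scheme} is complex, and its modulus may change by many orders of magnitude between neighboring nodes. We first consider the real matrices
\begin{equation}\label{A}
\mathbf A=\mathbf L+\diag(d_j),\qquad d_j\ge0\ \text{arbitrary}.
\end{equation}
We use the V-cycle of \cite{CDS}, with bilinear prolongation, full weighting and Galerkin coarse matrices. One Jacobi step with weight $1/4$ is taken before and after each coarse correction, and the coarsest problem is solved exactly. Let $\mathbf B$ be the resulting approximate inverse. The setup and each cycle cost $O(N)$ operations.

For constant $d_j$ it is proved in \cite[Section 3]{CDS} that $\|I-\mathbf B\mathbf A\|_{\mathbf A}$ is bounded by an absolute constant less than one. Piecewise constant coefficients are studied in \cite{KXZ}. For arbitrary $d_j$ we combine the standard subspace correction argument \cite{BPWX,Xu} with the interpolation by local minima which Tai \cite{Tai} introduced for obstacle problems.

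Let $|v|_1^2=v^T\mathbf Lv$ be the sum of the squared differences of $v$ along the grid edges. Let $\psi_{ki}$ be the bilinear hat function at the interior node $x_{ki}$ of the mesh of size $2^{-k}$, regarded as a vector on the finest grid.

\begin{lemma}\label{lem:dec}
Every $v\in\mathbb R^N$ can be written as $v=\sum_{k=1}^Kv_k$ with $v_k=\sum_iv_{ki}$ and $v_{ki}\in\mathbb R\psi_{ki}$, in such a way that
\[
\sum_{k,i}\|v_{ki}\|_{\mathbf A}^2+\sum_{k=1}^K\Big\|\sum_{j\le k}v_j\Big\|_{\mathbf A}^2\le CK^2\|v\|_{\mathbf A}^2 .
\]
\end{lemma}
\begin{proof}
The positive and negative parts of $v$ satisfy $\|v^\pm\|_{\mathbf A}\le\|v\|_{\mathbf A}$, so we may assume $v\ge0$. Put $\Pi_0v=0$ and
\[
\Pi_kv=\sum_i\Big(\min_{\{\psi_{ki}>0\}}v\Big)\psi_{ki},\qquad v_k=\Pi_kv-\Pi_{k-1}v .
\]
Then $\Pi_Kv=v$. If $\psi_{k-1,l}(x_{ki})>0$, then $\{\psi_{ki}>0\}\subset\{\psi_{k-1,l}>0\}$. Since $\sum_l\psi_{k-1,l}\le1$, it follows that $v_k(x_{ki})\ge0$. So the pieces $v_{ki}=v_k(x_{ki})\psi_{ki}$ are nonnegative, and their sum is $v$. At every node we therefore have
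\[
\sum_{k,i}v_{ki}^2\le v^2,\qquad0\le\Pi_kv\le v .
\]
This controls all the terms which contain $d_j$.

Let $Q_{ki}$ be the part of $\overline\Omega$ within distance $4\cdot2^{-k}$ of $x_{ki}$ in the maximum norm. Let $o_{ki}$ be the oscillation of $v$ over the fine nodes of $Q_{ki}$, boundary nodes included. The two-dimensional discrete Sobolev inequality \cite[Lemma 4.15]{ToW} bounds $o_{ki}^2$ by $C(1+\log(2^{-k}/h))$ times the sum of the squared differences of $v$ along the edges in $Q_{ki}$. These rectangles have bounded overlap for each $k$, so
\[
\sum_io_{ki}^2\le CK|v|_1^2 .
\]

The values of $\Pi_kv$ at $x_{ki}$ and at its neighbors on level $k$ are values of $v$ in $Q_{ki}$. The value $\Pi_{k-1}v(x_{ki})$ is a convex combination of values of $v$ in $Q_{ki}$. In two dimensions $|\psi_{ki}|_1\le C$. Hence
\[
|v_{ki}|_1^2\le Co_{ki}^2,\qquad|\Pi_kv|_1^2\le C\sum_io_{ki}^2 .
\]
Summation over $i$ and $k$ gives the assertion.
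\end{proof}

\begin{lemma}\label{lem:V}
For every matrix \eqref{A}, the operator $I-\mathbf B\mathbf A$ is self-adjoint and nonnegative in the $\mathbf A$-inner product, and
\[
\|I-\mathbf B\mathbf A\|_{\mathbf A}\le1-cK^{-2}.
\]
\end{lemma}
\begin{proof}
Let $P_{ki}$ be the $\mathbf A$-orthogonal projection onto $\mathbb R\psi_{ki}$. The coarsest level has one node. Put $T_1=P_{11}$ and $T_k=\frac14\sum_iP_{ki}$ for $k\ge2$. On each fine edge at most four of the functions $\psi_{ki}$ of level $k$ are nonzero, which implies $0\le T_k\le I$. The error operator of the V-cycle is $I-\mathbf B\mathbf A=E^*E$, where $E=(I-T_1)\cdots(I-T_K)$.

Given $v$, let $e_K=v$ and $e_{k-1}=(I-T_k)e_k$. Since $T_k^2\le T_k$,
\[
\|v\|_{\mathbf A}^2-\|Ev\|_{\mathbf A}^2\ge\sum_k(T_ke_k,e_k)_{\mathbf A}=:\Theta^2 .
\]
We use Lemma \ref{lem:dec}, the identity $v-e_k=\sum_{j>k}T_je_j$ and the Cauchy--Schwarz inequality to get
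\[
\|v\|_{\mathbf A}^2=\sum_{k,i}(P_{ki}e_k,v_{ki})_{\mathbf A}+\sum_j\Big(T_je_j,\sum_{k<j}v_k\Big)_{\mathbf A}\le CK\,\Theta\,\|v\|_{\mathbf A}.
\]
Thus $\|E\|_{\mathbf A}^2\le1-cK^{-2}$.
\end{proof}

Now multiply \eqref{scheme} by $e^{-\ii\alpha\arg z}$ and write it as $\mathbf C\mathbf u=\mathbf f$. We compare $\mathbf C$ with a real matrix $\mathbf A_*$:
\[
\mathbf C=e^{-\ii\alpha\arg z}\kappa\mathbf L+|z|^\alpha\diag(m_j),\qquad\mathbf A_*=\kappa\mathbf L+|z|^\alpha\diag(|m_j|).
\]

\begin{lemma}\label{lem:rich}
Let $\mathbf P$ be real symmetric with $\mathbf A_*\le\mathbf P\le\vartheta\mathbf A_*$. Define
\[
\mathbf u^0=0,\qquad\mathbf u^{l+1}=\mathbf u^l+\frac{c_\alpha}{\vartheta}\,\mathbf P^{-1}(\mathbf f-\mathbf C\mathbf u^l).
\]
Then the corresponding functions $u_h^l\in\mathcal S$ satisfy
\[
\|u_h-u_h^l\|\le C\sqrt\vartheta\,\big(1-c_\alpha^2/\vartheta^2\big)^{l/2}|z|^{-1}\|g\|_a .
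\]
\end{lemma}
\begin{proof}
By \eqref{w}, $\Re m_j\ge c_\alpha\int|w|^\alpha\varphi_j\,dx\ge c_\alpha|m_j|$. Hence
\[
\Re(v^*\mathbf Cv)\ge\frac{c_\alpha}{\vartheta}\|v\|_{\mathbf P}^2,\qquad|y^*\mathbf Cv|\le\|y\|_{\mathbf P}\|v\|_{\mathbf P}.
\]
Expanding the square, we find that each step multiplies the squared $\mathbf P$-norm of the error by at most $1-c_\alpha^2/\vartheta^2$. Also $c_\alpha\en v_h^2\le\|v\|_{\mathbf A_*}^2\le\en v_h^2$. The assertion follows from $\|v\|\le C|z|^{-\alpha/2}\en v_h$, Lemma \ref{lem:fd} and \eqref{f}.
\end{proof}

\begin{theorem}\label{thm:mgm}
Let $0\le U\le1$ be Borel on the unit square, and let $\kappa,t>0$, $a\in[0,1]$ and $\|g\|_a<\infty$. Suppose that the integrals \eqref{moments} are given at the nodes of \eqref{Q}, where $n$ is a sufficiently large multiple of $K$ depending only on $\alpha$. Then at most $C\log^6N$ V-cycles, and at most $CN\log^6N$ arithmetic operations in all, produce $\widetilde F\in\mathcal S$ with
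\[
\big\||U-a|^{\alpha/2}\big(F(\cdot,a,t)-\widetilde F\big)\big\|\le Ch^2\Big(1+\frac1{\kappa t^\alpha}\Big)\|g\|_a .
\]
As a function of $a$, $\widetilde F$ satisfies \eqref{err2} with $\epsilon=h^2(1+1/(\kappa t^\alpha))$. If $|U-a|\ge r>0$, then $\log^6N$ can be replaced by $\log^4N$, with a constant in the cost which also depends on $r$.
\end{theorem}
\begin{proof}
We choose the multiple so that $e^{-cn}\le h^2$ in Theorem \ref{thm:fd}. At each node, $\mathbf A_*/\kappa$ has the form \eqref{A}. Let $\mathbf P^{-1}$ consist of $\lceil CK^2\rceil$ V-cycles for $\mathbf A_*$, started from zero. By Lemma \ref{lem:V}, $\mathbf A_*\le\mathbf P\le2\mathbf A_*$.

Put $\widetilde F=\sum_\nu\omega_\nu u_h^l(z_\nu,\eta_\nu)$. Lemmas \ref{lem:Q} and \ref{lem:rich} give
\[
\|F_{h,n}-\widetilde F\|\le Ce^{Cn-cl}\|g\|_a ,
\]
which is at most $h^2\|g\|_a$ for some $l=O(K)$. The error bounds now follow as in Theorem \ref{thm:fd}. There are $O(K^3)$ nodes, $O(K)$ steps per node, and $O(K^2)$ cycles per step.

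Finally let $|U-a|\ge r$. By \eqref{w} and $\int\varphi_j\,dx=h^2$, the matrix $\mathbf A_*$ is spectrally equivalent to
\[
h^2|z|^\alpha(1+|\eta|)^\alpha\,I\otimes I+\kappa\,(I\otimes L+L\otimes I),
\]
with constants depending only on $\alpha$ and $r$. The V-cycle for this matrix converges uniformly \cite{CDS}. A fixed multiple of one cycle therefore serves as $\mathbf P^{-1}$ in Lemma \ref{lem:rich}, with $\vartheta=\vartheta(\alpha,r)$. This removes the factor $K^2$.
\end{proof}

\section{Examples}

\begin{example}
Let $U=\one_D$, where $D$ is any Borel set, so that $A_t$ is the occupation time of $D$. Every $a_0\in(0,1)$ satisfies \eqref{gap} with $r=\min\{a_0,1-a_0\}$. By Theorem \ref{thm:rep}, the density
\[
G(\cdot,A,t)=t^{-1}\partial_aF(\cdot,A/t,t)
\]
exists on $0<A<t$ and is a real analytic $L^2$-valued function of $A$. On the square, Theorem \ref{thm:fd} approximates both $F$ and this density to second order in $L^2(\Omega)$, for fixed $a_0$, $\kappa$ and $t$. The set $D$ need not be resolved by any of the grids.
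\end{example}

\begin{example}\label{ex:erg}
Let $\fm$ be a probability measure and let $\cL1=0$. Assume that the spectrum of $\cL$ on the orthogonal complement of the constants lies in $[\lambda_*,\infty)$, with $\lambda_*>0$. Reflected Brownian motion in a square is an instance. The time average $A_t/t$ remains random as $t\to\infty$. Its limit law, found by Rebenshtok and Barkai \cite{RB} as an extension of Lamperti's law \cite{Lam}, has the distribution function
\[
F_\infty(a)=\frac12-\frac1{\pi\alpha}\arctan\Big(\frac{I_+-I_-}{I_++I_-}\tan\frac{\pi\alpha}2\Big),\qquad I_\pm=\int(U-a)_\pm^\alpha\,d\fm .
\]
This law turns out to be the Galerkin approximation of \eqref{rep} by constants, and so Lemma \ref{lem:gal} supplies a rate.
\end{example}

\begin{theorem}\label{thm:erg}
In Example \ref{ex:erg}, let $0\le U\le1$ be Borel and let $X_0$ have a probability density $\mu\in L^2(\fm)$. Then the Wasserstein distance to the limit law satisfies
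\[
\int_0^1\big|\mathbb P_\mu(A_t/t\le a)-F_\infty(a)\big|\,da\le\frac{C\|\mu\|}{\lambda_*t^\alpha}\qquad\forall t>0 .
\]
The order $t^{-\alpha}$ cannot be improved in general.
\end{theorem}
\begin{proof}
Take $g=1$, and let $\mathcal S$ consist of the constants. Then \eqref{approx} holds with $\chi=\int v\,d\fm$ and $\ell=2/\sqrt{\lambda_*}$. The Galerkin solution is
\[
u_{\mathcal S}=\frac{R(\eta)}z,\qquad R(\eta)=\frac{\int w^{\alpha-1}d\fm}{\int w^\alpha d\fm}.
\]
For real $\eta$ we have $R(-\eta)=\overline{R(\eta)}$ and $\eta\,\partial_\eta\log\int w^\alpha d\fm=\alpha(1-R(\eta))$. Hence, whenever $\|1\|_a<\infty$,
\[
\cI_tu_{\mathcal S}=\frac12+\frac1\pi\int_0^\infty\Im R(\eta)\,\frac{d\eta}\eta=\frac12-\frac1{\pi\alpha}\arg\int(\ii V)^\alpha d\fm=F_\infty(a).
\]
Lemmas \ref{lem:I} and \ref{lem:gal} give $\||V|^{\alpha/2}(F-F_\infty)\|\le C\lambda_*^{-1}t^{-\alpha}\|1\|_a$. We integrate in $a$ as in the proof of \eqref{err2}.

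For sharpness, let $\mu-1$ be an eigenfunction with eigenvalue $\lambda>0$ and $(\mu-1,U)\ne0$. This occurs, for instance, for a two-state chain. Then, as $t\to\infty$,
\[
\E_\mu\frac{A_t}t-\int U\,d\fm=\frac{(\mu-1,U)}t\int_0^tE_\alpha(-\lambda s^\alpha)\,ds\sim\frac{(\mu-1,U)}{\Gamma(2-\alpha)\lambda t^\alpha}.
\]
In particular the limit law has mean $\int U\,d\fm$. The Wasserstein distance is at least the absolute difference of the means, which is of order $t^{-\alpha}$.
\end{proof}

\section{Concluding remarks and future work}

For fixed $\alpha\in(0,1)$ and bounded measurable $U$, the distribution function at one time and one threshold can be computed with error $\varepsilon\|g\|_a$ from $O(\log^3(1/\varepsilon))$ stationary problems. In the worst case no linear formula \eqref{Jpt} does better. On a square, polylogarithmically many standard V-cycles suffice for all of these problems.

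The lower bound does not cover nonlinear algorithms or compositions of resolvents, and we do not claim that the exponent six in Theorem \ref{thm:mgm} is optimal. Operations are counted in exact arithmetic, and the evaluation of \eqref{moments} is not included. The weights in \eqref{Q} can amplify errors by a power of $1/\varepsilon$. The parameters were chosen to simplify the proofs, and no numerical experiments are reported.

The constants deteriorate as $\alpha\to1$, and some deterioration is unavoidable. For $\alpha=1$, the central limit theorem for a two-state chain gives the order $t^{-1/2}$ in Theorem \ref{thm:erg}, in place of $t^{-1}$. It remains to determine the cost in this limit, and to treat unbounded $U$ and tempered waiting times.

\section*{Appendix}

\noindent{\bf Proof of Lemma \ref{lem:fk}.}
Let $\Re p=z>0$, and set $p=z$ at the cemetery state. Write $p_s=p(Y_s)$ and $\Delta S_s=S_s-S_{s-}$. The subordinator is the sum of its jumps, so the intervals $[S_{s-},S_s)$ cover almost all of the time axis. On such an interval $X_t=Y_s$. Therefore
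\[
\int_0^\infty g(X_t)e^{-\int_0^tp(X_r)dr}dt=\sum_{s>0}g(Y_s)\exp\Big(-\sum_{s'<s}p_{s'}\Delta S_{s'}\Big)\frac{1-e^{-p_s\Delta S_s}}{p_s}.
\]
The sum of the absolute values of the terms is at most $\int_0^\infty|g(X_t)|e^{-zt}dt$. Its expectation, as a function of $x$, has $L^2$ norm at most $\|g\|/z$. It is thus finite for almost every $x$.

Given $Y$, the jumps of $S$ form a Poisson point process with intensity $ds\,\Pi(dr)$, where $\int(1-e^{-pr})\Pi(dr)=p^\alpha$ for $\Re p>0$. By the compensation formula and the exponential formula \cite[Section O.5]{Ber}, the conditional expectation of the sum is
\[
\int_0^\infty g(Y_s)\,p_s^{\alpha-1}\exp\Big(-\int_0^sp_{s'}^\alpha\,ds'\Big)ds .
\]
The function $p^\alpha$ is bounded, and $\Re p^\alpha\ge z^\alpha\cos(\alpha\pi/2)>0$. By the classical Feynman-Kac formula for a bounded potential, the expectation of the last integral is
\[
\int_0^\infty e^{-s(\cL+p^\alpha)}\big(p^{\alpha-1}g\big)\,ds=(\cL+p^\alpha)^{-1}p^{\alpha-1}g .\qquad\square
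\]

\end{document}
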